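# Attraction to critical Lagrange multipliers and the unit Newton stepsize without 2-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** For optimization problems with degenerate equality constraints, the Newton method applied to the Lagrange system is observed to converge to critical multipliers. Apart from purely quadratic problems, the known proofs of this attraction, and of its compatibility with linesearch, rest on 2-regularity. If the constraint Jacobian has corank at least two, then for almost all second-order data this property fails at every multiplier. We replace it by the nonsingularity of one bordered matrix. For almost all second-order data of any corank, with no more constraints than variables, the new condition holds on a dense subset of the critical multipliers. Under this condition, the Newton method with Armijo linesearch (with parameter below 3/4) converges to a critical multiplier and ultimately takes unit steps. The initial multiplier may be almost any point of the multiplier set, provided the remaining initial error is small and lies in a suitable open cone. We also classify the convergent runs whose stepsizes are bounded away from zero and whose limit is a noncritical or regular critical multiplier. The dual error contains a new term of order $k2^{-k}$. When this term is present, extrapolation by doubling the step does not improve the convergence ratio, and we give formulas that do.

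**Keywords** Newton method · critical Lagrange multiplier · nonisolated critical solutions · 2-regularity · linesearch · unit stepsize · extrapolation

**Mathematics Subject Classification** 65H10, 65K05, 90C55

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ have locally Lipschitz third derivatives, and put $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. The Lagrange system for minimizing $f(x)$ subject to $h(x)=0$ is

$$\Phi(u)=0,\qquad u=(x,\lambda),\quad \Phi(u)=(L_x(x,\lambda),\,h(x)).\tag{1}$$

At an iterate $u^k$, the Newton direction $v^k$ is a solution of

$$\Phi(u^k)+\Phi'(u^k)v=0.\tag{2}$$

We assume throughout that $l\le n$, since otherwise $\Phi'$ is singular everywhere.

Fix a stationary point $\bar x$ at which the constraints are degenerate, so that the corank $m=l-\operatorname{rank}h'(\bar x)$ is positive. The multipliers associated with $\bar x$ form an affine set $\Lambda$ of dimension $m$. A multiplier $\lambda\in\Lambda$ is *critical* if the quadratic form $L_{xx}(\bar x,\lambda)$ is degenerate on $\ker h'(\bar x)$. Critical multipliers usually form a thin subset of $\Lambda$. Nevertheless, Izmailov and Solodov found that Newton iterates persistently converge to them, and that this is why superlinear convergence is lost [11, 12].

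The general explanation of this phenomenon uses the following notion. The mapping $\Phi$ is *2-regular* at a solution $\bar u$ in a direction $v$ if $\Phi'(\bar u)+\Pi\Phi''(\bar u)[v]$ is nonsingular, where $\Pi$ is the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. If this holds for some nonzero $v\in\ker\Phi'(\bar u)$, the Newton method converges to $\bar u$ with ratio $1/2$ from a large starlike domain [6, 9]. Doubling the last step improves the ratio to $1/4$ [7].

Fischer, Izmailov and Solodov [4] proved that, under the same assumption, Armijo linesearch ultimately accepts the unit stepsize. Globalization therefore preserves the convergence pattern on which acceleration depends. Later work on linesearch and acceleration also relies on 2-regularity or its variants [2, 3, 5, 8, 14]. The recent path-following method in [15] concerns solutions where the Jacobian of the system has corank one.

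For Lagrange systems, however, 2-regularity is essentially confined to $m=1$; see [10] and Propositions 1 and 2 below. When $m\ge2$, the critical multipliers typically form a hypersurface in $\Lambda$, and $\Phi$ is 2-regular at none of them. To our knowledge, the only attraction theorem for the Newton method in this situation is due to Izmailov and Uskov [13]. It is local, concerns the method without linesearch, and requires $f$ and the components of $h$ to be quadratic forms.

This paper treats general $f$ and $h$, arbitrary corank, and the linesearch algorithm of [4] without modification. At a simple critical multiplier, our assumption says that the hypersurface of critical multipliers is nonsingular and has nonzero Gaussian curvature. For almost all second-order data, it holds at all critical multipliers outside a set of dimension at most $m-2$. With Armijo parameter below $3/4$, we obtain the following.

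- **Attraction and unit stepsize** (Theorem 1). The algorithm converges to a critical multiplier near the given one and ultimately takes full steps. The initial multiplier may be almost any point of $\Lambda$, however distant. The remaining initial error must be small and lie in an open cone.
- **Convergent runs from arbitrary starting points** (Theorem 2). Suppose the limit multiplier is noncritical, or is simple and satisfies our assumption. If the stepsizes are bounded away from zero, they are ultimately equal to one. The run then either follows the pattern of Theorem 1 or approaches $\{\bar x\}\times\Lambda$ superlinearly.
- **Extrapolation** (Theorem 3). Along this pattern, third derivatives of the constraints produce an explicit term of order $k2^{-k}$ in the dual error. This term vanishes for $m=1$ and for quadratic constraints. When it is present, doubling the step leaves the ratio at $1/2$. A modified formula gives R-linear rate $1/4$, and for $C^\infty$ data any positive rate can be reached.

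Unlike the domain in [4], our convergence domains are not claimed to be asymptotically dense.

Section 2 introduces the regularity condition and shows that it is generic. Section 3 states the algorithm and illustrates what changes when critical solutions are nonisolated. Section 4 contains the convergence analysis, and Section 5 deals with extrapolation.

## 2 Preliminaries

All norms are Euclidean unless stated otherwise. An orthogonal change of coordinates in $\mathbb R^l$ affects neither the Newton method nor $\|\Phi\|$. We may therefore write $h=(h_1,h_2)$ and $\lambda=(\lambda_1,\mu)$, where $h_1'(\bar x)$ has full row rank, $h_2'(\bar x)=0$, and $\mu\in\mathbb R^m$. Then $\Lambda=\{\bar\lambda_1\}\times\mathbb R^m$, and we identify a multiplier with its component $\mu$.

Put $y=(x-\bar x,\lambda_1-\bar\lambda_1)$, so that $\|y\|$ is the distance from $u$ to $\{\bar x\}\times\Lambda$. In the variables $u=(y,\mu)$,

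$$\Phi(u)=(F(y,\mu),\,g(y)),\qquad F(y,\mu)=\varphi'(y)+g'(y)^\top\mu,$$

where $\varphi(y)=f(x)+\langle\lambda_1,h_1(x)\rangle$ and $g(y)=h_2(x)$. We have $\varphi'(0)=0$, $g(0)=0$ and $g'(0)=0$.

Define $H(\mu)=F_y(0,\mu)$ and $B=g''(0)$. The matrix $H(\mu)$ is symmetric, and

$$H(\mu+\eta)w=H(\mu)w+B[w]^\top\eta.\tag{3}$$

Let $X=\ker h'(\bar x)$, so that $\dim X=n-l+m\ge m$. The restriction of the form $L_{xx}(\bar x,(\bar\lambda_1,\mu))$ to $X$ defines a symmetric operator

$$A(\mu)=A_0+\mu_1A_1+\dots+\mu_mA_m$$

on $X$. We call $(A_0,\dots,A_m)$ the *second-order data*. Every tuple of symmetric operators arises in this way, and "almost all data" refers to Lebesgue measure on these tuples.

Write $w_x$ for the $x$-component of $w$. Since $h_1'(\bar x)$ has full row rank, $w\mapsto w_x$ is an isomorphism from $\ker H(\mu)$ onto $\ker A(\mu)$. Thus $\mu$ is critical exactly when $H(\mu)$ is singular. We call $\mu$ *simple* if this kernel is one-dimensional.

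**Definition 1** A pair $(w,\mu)$ with $w\in\ker H(\mu)\setminus\{0\}$ is *regular* if the matrix

$$K(w,\mu)=\begin{pmatrix}H(\mu)&B[w]^\top\\ B[w]&0\end{pmatrix}$$

is nonsingular. A critical multiplier is *regular* if it is simple and belongs to a regular pair.

For a regular pair, $B[w]^\top$ is injective. Also $B[w,w]\ne0$, because $K(w,\mu)$ maps $(w,0)$ to $(0,B[w,w])$.

For any $\mu$ and any $w$ with $w_x\in X$, elimination of the rows and columns containing $h_1'(\bar x)$ shows that $K(w,\mu)$ is nonsingular if and only if the system

$$A(\mu)p+G^\top\eta=0,\qquad Gp=0\tag{4}$$

has only the zero solution $(p,\eta)\in X\times\mathbb R^m$. Here $Gp=(\langle A_iw_x,p\rangle)_{i=1}^m$.

**Proposition 1**

*(a) If $\dim\ker H(\mu)<m$, then $\Phi$ is not 2-regular at $(0,\mu)$ in any direction.*

*(b) A simple critical multiplier $\bar\mu$ is regular if and only if the gradient of $\det A(\cdot)$ at $\bar\mu$ is nonzero and the hypersurface $\det A(\mu)=0$ has a nondegenerate second fundamental form at $\bar\mu$. Its normal at $\bar\mu$ is then $B[w,w]$, where $w$ spans $\ker H(\bar\mu)$.*

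*Proof* (a) We have $\Phi'(0,\mu)=\operatorname{diag}(H(\mu),0)$, so $\Pi$ projects onto $\ker H(\mu)\times\mathbb R^m$. For any direction $v=(w,\zeta)$,

$$\Phi''(0,\mu)[v,(0,\eta)]=(B[w]^\top\eta,\,0).$$

By the assumption on dimensions, $B[w]^\top\eta$ is orthogonal to $\ker H(\mu)$ for some $\eta\ne0$. Then $(0,\eta)$ is a null vector of $\Phi'(0,\mu)+\Pi\Phi''(0,\mu)[v]$.

(b) Normalize $\|w_x\|=1$, and let $\omega(\mu)$ be the smooth eigenvalue of $A(\mu)$ that vanishes at $\bar\mu$. It differs from $\det A(\mu)$ by a nonvanishing factor. The standard perturbation formulas give

$$\omega'(\bar\mu)=Gw_x=B[w,w]=:c,\qquad \omega''(\bar\mu)=-2GA(\bar\mu)^\dagger G^\top,$$

where $\dagger$ denotes the pseudoinverse.

If $c=0$, then $(w_x,0)$ solves (4). Suppose $c\neq0$. The first equation in (4) means that $\eta\perp c$ and $p=-A(\bar\mu)^\dagger G^\top\eta+sw_x$ for some $s$. The second then reads $\omega''(\bar\mu)\eta=-2sc$. Hence a nonzero solution exists exactly when $\omega''(\bar\mu)$ is degenerate on $c^\perp$. □

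For $m=1$ the curvature condition is void. Regularity then reduces to $B[w,w]\neq0$, which for a simple multiplier is 2-regularity in the direction $(w,0)$. For $m\ge2$ the two notions behave in opposite ways.

**Proposition 2** *For almost all second-order data, the following hold.*

*(a) The regular critical multipliers are dense among the critical ones. The remaining critical multipliers form a semialgebraic set of dimension at most $m-2$, which is empty if $m=1$.*

*(b) If $m\ge2$, then $\Phi$ is not 2-regular at any point of $\{\bar x\}\times\Lambda$, in any direction.*

*Proof* Let $\Delta$ be the dimension of the space of data, let $\nu=\dim X$, and let $\mathcal S$ be the unit sphere of $X$. We use the fibre dimension theorem for semialgebraic sets [1]. In particular, if a semialgebraic set has dimension at most $\Delta+j$, then its fibre over almost every point of $\mathbb R^\Delta$ has dimension at most $j$, and is empty if $j<0$.

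(a) Fix $(w_x,\mu)\in\mathcal S\times\mathbb R^m$. The data satisfying $A(\mu)w_x=0$ form a linear subspace of codimension $\nu$. Call such data *bad* if $\dim\ker A(\mu)\ge2$ or if (4) has a nonzero solution.

The bad data form a proper algebraic subset of this subspace. To see that it is proper, take an orthonormal basis $p_1=w_x,p_2,\dots,p_\nu$ of $X$. Choose symmetric $A_i$ with $A_ip_1=p_i$ for $i=1,\dots,m$, and choose $A_0$ so that $A(\mu)=I-p_1p_1^\top$. Then $\ker A(\mu)$ is one-dimensional, $G$ is surjective, and $A(\mu)$ is positive definite on $\ker G$. These data are not bad.

Consequently, the bad triples (data, $w_x$, $\mu$) form a set of dimension at most

$$(\nu-1+m)+(\Delta-\nu-1)=\Delta+m-2.$$

For almost all data, the bad pairs $(w_x,\mu)$ thus form a set of dimension at most $m-2$.

On the other hand, $A_0\mapsto A(\mu)w_x$ is a submersion onto $X$. By the parametric Sard theorem, for almost all data the set $\{(w_x,\mu)\in\mathcal S\times\mathbb R^m:A(\mu)w_x=0\}$ is empty or a manifold of dimension $m-1$. The bad pairs are nowhere dense in it. Projecting onto $\mu$ proves (a).

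(b) The symmetric operators with kernel of dimension at least $m$ have codimension $m(m+1)/2$, which exceeds $m$. Hence the pairs (data, $\mu$) with $\dim\ker A(\mu)\ge m$ form a set of dimension less than $\Delta$. For almost all data there is no such $\mu$, and Proposition 1(a) applies. □

## 3 Peculiarities of Newton iterations near nonisolated critical solutions

We analyze the algorithm studied in [4].

**Algorithm 1** Fix $\sigma,\theta\in(0,1)$ and a starting point $u^0$. For $k=0,1,\dots$:

1. Terminate if $\Phi(u^k)=0$. Otherwise find $v^k$ from (2).
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
$$\|\Phi(u^k+\alpha v^k)\|\le(1-\sigma\alpha)\|\Phi(u^k)\|.\tag{5}$$
3. Put $u^{k+1}=u^k+\alpha_kv^k$.

The following two examples use full steps and indicate what can be expected. In them, subscripts denote scalar components.

*Example 1* Let $f(x)=x_2^2/2$, $h(x)=(x_1^2/2,\ x_1x_2+x_1^3)$ and $\bar x=0$. Then $m=2$, and the critical multipliers form the parabola $\lambda_1=\lambda_2^2$. By Proposition 1, all of them are regular, and 2-regularity holds at none.

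For $x_1\ne0$, put $s=x_2/x_1$. A Newton step gives

$$x_1^+=x_1/2,\qquad s^+=s+x_1,\qquad \lambda_2^+=(\lambda_2-s^+)/2.$$

With $\tau=x_1^0$ and $s^*=s^0+2\tau$, it follows that

$$x_1^k=2^{-k}\tau,\qquad \lambda_2^k=-s^*+2^{-k}(k\tau+\lambda_2^0+s^*).\tag{6}$$

The limit depends on the direction of $x^0$, so one cannot expect convergence to a prescribed critical multiplier. Moreover, the error has order $k2^{-k}$, whereas under 2-regularity it has order $2^{-k}$.

One might try to extend the known theory to general equations by requiring 2-regularity only across the set of critical solutions. For the Newton method this is not enough.

*Example 2* For $\kappa\ne1$, consider the mapping

$$(x_1,x_2,\mu)\mapsto(x_1^2/2,\ \ x_2+\mu x_1,\ \ x_1x_2+\kappa\mu x_1^2).$$

Its zeros form the line $x=0$, and its Jacobian has a two-dimensional kernel at each of them. For fixed $\mu$, the first two components are 2-regular at $x=0$ in the kernel direction $(1,-\mu)$.

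For $x_1\ne0$, put $r=\mu+x_2/x_1$. A Newton step gives

$$x_1^+=x_1/2,\qquad r^+=\frac{r}{2(1-\kappa)},\qquad \mu^+=\mu-r^+.$$

For $\kappa=3/4$, the sequence $\{\mu^k\}$ is unbounded unless $r^0=0$.

Thus the motion along a set of critical solutions can have an arbitrary ratio. We show next that the structure of (1) forces this ratio to be $1/2$. The motion toward the set has the same ratio, and this resonance produces the factor $k$ in (6).

## 4 Attraction and ultimate acceptance of the full step

As in Griewank's analysis [6], we separate the size of the error from its direction, but we do so only for $y$. Write

$$y=tw\quad(t>0),\qquad z=F(y,\mu)/t^2,\qquad e=t(1+\|z\|).$$

The vector $w$ need not have unit length.

Let $(w,\mu)$ be any pair for which $K=K(w,\mu)$ is nonsingular, and put $T=F_{yy}(0,\mu)$. Define a linear operator $P$ and vectors $d$ and $a$, all depending smoothly on $(w,\mu)$, by

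$$Pc=B[w]^\top\eta,\quad\text{where }K\binom{\delta}{\eta}=\binom c0,$$

$$d=2H(\mu)\delta^\circ,\quad\text{where }K\binom{\delta^\circ}{\eta^\circ}=\binom{T[w,w]/4}{g'''(0)[w,w,w]/12},$$

$$K\binom pa=\binom{0}{-g'''(0)[w,w,w]/6}.\tag{7}$$

The matrix $K$ maps $(0,\eta)$ to $(B[w]^\top\eta,0)$, and it maps $(2\delta^\circ+p,a)$ to $(d,0)$. Therefore

$$P^2=P,\qquad Pd=B[w]^\top a.\tag{8}$$

Replacing $(w,p,a)$ by $(\tau w,\tau^2p,\tau a)$ in (7) shows that $a(\tau w,\mu)=\tau a(w,\mu)$.

**Lemma 1** *Let $K$ be nonsingular on a compact set $\Omega$ of pairs $(w,\mu)$. For all sufficiently small $t>0$ and all $(w,\mu)\in\Omega$, the Newton equation at $u=(tw,\mu)$ has a unique solution $v=(\xi,\eta)$. Writing $\xi=-tw/2+t\delta$, we have*

$$\binom\delta\eta=t\binom{\delta^\circ}{\eta^\circ}-\frac t2K^{-1}\binom z0+O(te)=O(e).\tag{9}$$

*Moreover, for $\alpha\in(0,1]$,*

$$F(u+\alpha v)=t^2\Big((1-\alpha)z+\frac{\alpha^2}4\big(Pz+d+O(e(1+\|z\|))\big)\Big),\tag{10}$$

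$$g(y+\alpha\xi)=(1-\alpha/2)^2g(y)+O(\alpha^2t^2e).\tag{11}$$

*All estimates are uniform in $t$, $\alpha$ and $(w,\mu)$, and $e$ is uniformly bounded.*

*Proof* Since $F(y,\mu)=O(t)$, the quantity $e$ is bounded. In the unknowns $(\delta,\eta)$, equation (2) reads

$$\begin{pmatrix}F_y&g'^\top/t\\ g'/t&0\end{pmatrix}\binom\delta\eta=\binom{(F_yy/2-F)/t}{(g'y/2-g)/t^2},\tag{12}$$

with all functions evaluated at $u$. The matrix equals $K+O(t)$. Taylor expansion at $y=0$ gives

$$F_yy-F=\tfrac12T[y,y]+O(t^3),\qquad \tfrac12g'y-g=\tfrac1{12}g'''(0)[y,y,y]+O(t^4).$$

The right-hand side of (12) is therefore

$$t\big(-z/2+T[w,w]/4,\ \ g'''(0)[w,w,w]/12\big)+O(t^2).$$

This proves unique solvability and (9). In particular, $\xi=-tw/2+O(te)=O(t)$.

Since $F$ is affine in $\mu$ and $v$ solves (2),

$$F(u+\alpha v)=(1-\alpha)F(u)+\alpha^2\big(\tfrac12T[\xi,\xi]+B[\xi]^\top\eta+O(t^2e)\big).$$

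Here $\frac12T[\xi,\xi]=t^2T[w,w]/8+O(t^2e)$. By (9),

$$B[\xi]^\top\eta=-\tfrac t2B[w]^\top\eta+O(te^2)=t^2\big(\tfrac14Pz-\tfrac12B[w]^\top\eta^\circ\big)+O(te^2).$$

The definition of $d$ gives $T[w,w]/8-B[w]^\top\eta^\circ/2=d/4$. As $te^2=t^2e(1+\|z\|)$, we obtain (10).

Finally,

$$g(y+\alpha\xi)=(1-\alpha)g(y)+\alpha^2\big(\tfrac12B[\xi,\xi]+O(t^3)\big),$$

and $\frac12B[\xi,\xi]=g(y)/4+O(t^2e)$. This proves (11). □

Now fix a regular pair $(\bar w,\bar\mu)$ with $\|\bar w\|=1$. Let $\Omega$ be a closed ball around it on which $K$ is nonsingular and $B[w,w]\ne0$.

**Lemma 2** *For any $\sigma,\theta\in(0,1)$ there is $\hat\alpha>0$ such that, at every point $u=(tw,\mu)$ with $(w,\mu)\in\Omega$ and $t>0$ sufficiently small, $\Phi(u)\ne0$ and Algorithm 1 selects a stepsize of at least $\hat\alpha$.*

*Proof* We have $\|F(u)\|=t^2\|z\|$ and $g(y)=t^2B[w,w]/2+O(t^3)$. Hence, for some $c>0$,

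$$\|\Phi(u)\|\ge ct^2(1+\|z\|).\tag{13}$$

By (10), (11) and (13), there is $C>0$ such that

$$\|\Phi(u+\alpha v)\|\le(1-\alpha+C\alpha^2)\|\Phi(u)\|.$$

Thus (5) holds whenever $\alpha\le(1-\sigma)/C$, and we may take $\hat\alpha=\min\{1,\theta(1-\sigma)/C\}$. □

Along a run with $y^0=t_0w^0$, define

$$t_{k+1}=(1-\alpha_k/2)t_k,\qquad w^k=y^k/t_k,\qquad \beta_k=\Big(\frac{\alpha_k}{2-\alpha_k}\Big)^2.$$

Then $(1-\alpha_k)/(1-\alpha_k/2)^2=1-\beta_k$. This factor also underlies [4, Lemma 5]. As long as Lemmas 1 and 2 apply, we have $\beta_k\in[\hat\alpha^2/4,1]$ and

$$w^{k+1}=w^k+\frac{\alpha_k\delta^k}{1-\alpha_k/2}=w^k+O(e_k),\qquad \mu^{k+1}=\mu^k+\alpha_k\eta^k=\mu^k+O(e_k),\tag{14}$$

$$z^{k+1}=(1-\beta_k)z^k+\beta_k(P_kz^k+d_k)+O(e_k(1+\|z^k\|)).\tag{15}$$

Here $P_k$ and $d_k$ are evaluated at $(w^k,\mu^k)$. Because $P$ is a projector, we can control (15) whichever stepsizes the linesearch selects.

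**Lemma 3** *For any $\sigma,\theta\in(0,1)$ and $\varepsilon>0$ there is $\rho>0$ with the following property. If*

$$0<t_0<\rho,\qquad\|w^0-\bar w\|<\rho,\qquad\|\mu^0-\bar\mu\|<\rho,\tag{16}$$

*then Algorithm 1 started at $(t_0w^0,\mu^0)$ generates a unique infinite sequence. The pairs $(w^k,\mu^k)$ converge to a regular pair $(w^*,\mu^*)$ within distance $\varepsilon$ of $(\bar w,\bar\mu)$. Moreover, for some $q\in(0,1)$,*

$$e_k=O(q^k),\qquad\|w^k-w^*\|+\|\mu^k-\mu^*\|=O(e_k).\tag{17}$$

*Proof* Let $\bar P=P(\bar w,\bar\mu)$, and introduce the norm

$$|z|=\|\bar Pz\|+\|(I-\bar P)z\|.$$

For every $\beta\in[0,1]$, the operator $(1-\beta)I+\beta\bar P$ is nonexpansive in this norm.

Choose $\gamma>0$ such that $q=(1-\hat\alpha/2)(1+\gamma)<1$. Consider the conditions

$$\|(w^k,\mu^k)-(\bar w,\bar\mu)\|\le\varepsilon,\qquad e_k\le\varepsilon.\tag{18}$$

After decreasing $\varepsilon$, they ensure that Lemmas 1 and 2 apply at $u^k$. By (15), they also ensure that $|z^{k+1}|\le(1+\gamma)|z^k|+C$ for a fixed $C$.

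Put $M=\max\{1,C/\gamma\}$ and $E_k=t_k(M+|z^k|)$. Then $e_k\le E_k=O(e_k)$, and (18) implies

$$E_{k+1}\le(1-\hat\alpha/2)\,t_k\,(1+\gamma)(M+|z^k|)=qE_k.$$

Since $H(\bar\mu)\bar w=0$, conditions (16) give $e_0=\|H(\mu^0)w^0\|+O(t_0)=O(\rho)$. Suppose that (18) holds up to index $k$. Then $e_{k+1}\le E_0=O(\rho)$. By (14), the total displacement of $(w,\mu)$ up to index $k+1$ is $O(E_0/(1-q))=O(\rho)$, uniformly in $k$. For small $\rho$, induction thus gives (18) for all $k$.

Summing (14) from $k$ onward proves convergence and (17). Finally, $H(\mu^k)w^k=O(e_k)$, so $H(\mu^*)w^*=0$. The limit lies in $\Omega$ and is therefore a regular pair. □

The scaled residuals $z^k$ may be unbounded. The next proof shows that the full step is ultimately accepted in that case too.

**Proposition 3** *Every run in Lemma 3 satisfies*

$$\Phi(u^k+v^k)=\tfrac14\Phi(u^k)+o(\|\Phi(u^k)\|).\tag{19}$$

*If $\sigma<3/4$, then $\alpha_k=1$ for all large $k$, and*

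$$y^k=2^{-k}\hat w+O(4^{-k}),\qquad \mu^k=\mu^*+2^{-k}(ka+b)+O(k^24^{-k}).\tag{20}$$

*Here $\hat w$ is a positive multiple of $w^*$, the vector $a=a(\hat w,\mu^*)$ is given by (7), and $b\in\mathbb R^m$.*

*Proof* In this proof, $K$, $P$ and $d$ are evaluated at $(w^*,\mu^*)$. By (15) and (17),

$$z^{k+1}=(1-\beta_k)z^k+\beta_k(Pz^k+d)+r^k,\qquad r^k=O(e_k(1+\|z^k\|)).\tag{21}$$

In the norm $|z|=\|Pz\|+\|(I-P)z\|$, this gives $|z^{k+1}|\le(1+Cq^k)|z^k|+C$. Hence $z^k=O(k)$, and $r^k=O(kq^k)$ is summable.

Apply $I-P$ and $P$ to (21). Since $\beta_k$ is bounded away from zero, we obtain

$$(I-P)(z^k-d)\to0,\qquad Pz^k=\Big(\sum_{j<k}\beta_j\Big)Pd+O(1).\tag{22}$$

The first relation gives $Pz^k+d=z^k+Pd+o(1)$. Taking $\alpha=1$ in (10) and (11), we find

$$4\Phi(u^k+v^k)-\Phi(u^k)=t_k^2\big((Pd,0)+o(1)\big).$$

If $Pd=0$, the right-hand side is $o(t_k^2)$. If $Pd\ne0$, it is $O(t_k^2)$, and $\|z^k\|\to\infty$ by (22). In both cases, (13) yields (19). For $\sigma<3/4$, it follows that (5) holds with $\alpha=1$ for all large $k$.

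From then on, $t_k=\tau2^{-k}$ for some $\tau>0$. Thus $e_k=O(k2^{-k})$ and $r^k=O(k^22^{-k})$. Put $a^*=a(w^*,\mu^*)$. Using (8) and (21) with $\beta_k=1$, we get

$$z^k=kB[w^*]^\top a^*+z^\infty+O(k^22^{-k})$$

for a constant vector $z^\infty$.

Substitute this into (9). By (17), replacing $(w^k,\mu^k)$ by its limit in the coefficients costs $O(e_k^2)$. Since $K^{-1}$ maps $(B[w^*]^\top a^*,0)$ to $(0,a^*)$, we obtain

$$\delta^k=O(2^{-k}),\qquad \eta^k=\tau2^{-k}\big(-\tfrac k2a^*+\eta^\infty\big)+O(k^24^{-k})$$

for a constant vector $\eta^\infty$.

Now sum (14) from $k$ onward, using $\sum_{j\ge k}j2^{-j}=(2k+2)2^{-k}$. This gives (20) with $\hat w=\tau w^*$ and $a=\tau a^*=a(\hat w,\mu^*)$. □

The threshold $3/4$ is sharp. By (19), for $\sigma>3/4$ the same runs reject every sufficiently late full step.

We now remove the requirement that $\mu^0$ be close to $\bar\mu$.

**Theorem 1** *Let $(\bar w,\bar\mu)$ be a regular pair with $\|\bar w\|=1$, and let $\sigma\in(0,3/4)$ and $\theta\in(0,1)$. The set*

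$$D=\{\mu\in\mathbb R^m:\ K(\bar w,\bar\mu+2^{-j}(\mu-\bar\mu))\text{ is nonsingular for all }j=0,1,\dots\}$$

*is open, contains $\bar\mu$, and has a complement of measure zero.*

*For every compact set $D_0\subset D$ and every $\varepsilon>0$, there is $\rho>0$ such that the following holds whenever*

$$\mu^0\in D_0,\qquad0<\|y^0\|<\rho,\qquad\big\|y^0/\|y^0\|-\bar w\big\|<\rho.$$

*Algorithm 1 generates a unique infinite sequence, which converges to $(0,\mu^*)$ with $\mu^*$ critical, and $\alpha_k=1$ for all large $k$. Expansion (20) holds with a regular pair $(\hat w,\mu^*)$ satisfying*

$$\big\|\hat w/\|\hat w\|-\bar w\big\|+\|\mu^*-\bar\mu\|\le\varepsilon.$$

*In particular, $\{u^k\}$ and $\{x^k\}$ converge Q-linearly with asymptotic ratio $1/2$.*

*Proof* The polynomial $\det K(\bar w,\cdot)$ is nonzero at $\bar\mu$. Hence each $j$ excludes a proper algebraic set, and only finitely many of these sets meet a given bounded set. This proves the assertions about $D$.

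Take $\hat\mu\in D\setminus\{\bar\mu\}$ and put $\zeta=\hat\mu-\bar\mu$. Consider $u=(tw,\mu)$ as $(t,w,\mu)\to(0,\bar w,\hat\mu)$. By (3),

$$tz=F(u)/t\to H(\hat\mu)\bar w=B[\bar w]^\top\zeta\ne0.$$

Lemma 1 applies near $(\bar w,\hat\mu)$, and (9) gives $(\delta,\eta)\to(0,-\zeta/2)$. The full step leads to the point represented by the triple

$$(t/2,\ w+2\delta,\ \mu+\eta)\to(0,\ \bar w,\ \bar\mu+\zeta/2).$$

Consequently,

$$\|\Phi(u)\|/t\to\|B[\bar w]^\top\zeta\|,\qquad\|\Phi(u+v)\|/t\to\tfrac14\|B[\bar w]^\top\zeta\|.$$

Since $\sigma<3/4$, the full step is accepted when $(t,w,\mu)$ is close enough to $(0,\bar w,\hat\mu)$.

The point $\bar\mu+\zeta/2$ again belongs to $D\setminus\{\bar\mu\}$, so the argument can be repeated. For any fixed $j$, the triple after $j$ iterations tends to $(0,\bar w,\bar\mu+2^{-j}\zeta)$ as the initial triple tends to $(0,\bar w,\hat\mu)$. Choosing $j$ large, we see that every run starting sufficiently close to $(0,\bar w,\hat\mu)$ enters the region (16). For $\hat\mu=\bar\mu$ this is immediate.

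Cover $D_0$ by finitely many of the resulting neighborhoods. Lemma 3, applied with a suitably smaller $\varepsilon$, and Proposition 3 give the stated properties. The ratios follow from (20) and $\hat w_x\neq0$. □

In particular, starting near a multiplier that satisfies the second-order sufficient condition does not protect the method from attraction.

**Corollary 1** *For almost all second-order data, the following holds for all $\sigma\in(0,3/4)$ and $\theta\in(0,1)$. If a critical multiplier exists, then for almost every $\hat\mu\in\mathbb R^m$ there is an open set of starting points with these properties:*

- *it is starlike with respect to $(0,\hat\mu)$ and has positive density there;*
- *from each of its points, Algorithm 1 converges to a critical multiplier, ultimately takes unit steps, and satisfies (20).*

*Such a set also exists for every $\hat\mu$ at which $A(\hat\mu)$ is positive definite.*

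*Proof* If a critical multiplier exists, Proposition 2 provides a regular pair $(\bar w,\bar\mu)$. For $\hat\mu\in D$ and small $\rho$, Theorem 1 shows that

$$\{(y,\mu):\ 0<\|y\|<\rho,\ \ \|y/\|y\|-\bar w\|<\rho,\ \ \|\mu-\hat\mu\|<\rho\}$$

has the required properties.

Now let $A(\hat\mu)$ be positive definite. The set where $A(\cdot)$ is positive definite is open and convex. It is not all of $\mathbb R^m$, since $A_1\neq0$ for almost all data. Its boundary thus has dimension $m-1$ and consists of critical multipliers.

By Proposition 2, this boundary contains a regular multiplier $\bar\mu$. The corresponding operator $G$ is surjective, and $A(\cdot)$ is positive definite on the segment $(\bar\mu,\hat\mu]$. Hence (4) has only the zero solution along this segment, which means that $\hat\mu\in D$. □

The last result of this section makes no assumption on the starting point. For the method without linesearch, the behavior in alternative (ii) is known from the study of noncritical limits in [11].

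**Theorem 2** *Let Algorithm 1 with $\sigma\in(0,3/4)$ generate an infinite sequence converging to $(0,\mu^*)$, where $\mu^*$ is noncritical or is a regular critical multiplier. Then the following are equivalent:*

*(a) $\alpha_k=1$ for all large $k$;*

*(b) $\inf_k\alpha_k>0$;*

*(c) $v^k\to0$.*

*When these conditions hold, exactly one of the following occurs:*

*(i) $\mu^*$ is critical, and (20) holds with a regular pair $(\hat w,\mu^*)$;*

*(ii) $\|y^{k+1}\|=o(\|y^k\|)$ and $B[y^k,y^k]=o(\|y^k\|^2)$.*

*Proof* Clearly (a) implies (b). Since $\alpha_kv^k\to0$, (b) implies (c). Assume (c). The algorithm does not terminate, so $y^k\ne0$ for all $k$. In this proof, put $t_k=\|y^k\|$.

Suppose first that $\{y^k/t_k\}$ has an accumulation point $\bar w\in\ker H(\mu^*)$. Then $(\bar w,\mu^*)$ is a regular pair, and some iterate satisfies (16) for this pair. Proposition 3 gives (a) and (i).

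Otherwise, there is $c>0$ such that $\|H(\mu^*)y^k\|\ge2ct_k$ for all large $k$. Since $F_y(u^k)\to H(\mu^*)$ and $F(u^k)=H(\mu^*)y^k+o(t_k)$, for large $k$ we have

$$\|\Phi(u^k)\|\ge ct_k,\qquad\|F_y(u^k)y^{k+1}\|\ge ct_{k+1}.\tag{23}$$

The first block of (2), together with $\eta^k\to0$, gives

$$F_y(u^k)(y^k+\xi^k)=F_y(u^k)y^k-F(u^k)-g'(y^k)^\top\eta^k=o(t_k).$$

As $y^{k+1}=(1-\alpha_k)y^k+\alpha_k(y^k+\xi^k)$, it follows from (23) that

$$t_{k+1}\le C(1-\alpha_k)t_k+o(t_k).\tag{24}$$

In particular, $\alpha_k\|\xi^k\|=O(t_k)$.

Suppose that $\alpha_k<1$ for infinitely many $k$. For these $k$, the trial value $\alpha=\alpha_k/\theta$ was rejected. However, $\Phi$ is affine in $\mu$, so

$$\|\Phi(u^k+\alpha v^k)-(1-\alpha)\Phi(u^k)\|=O(\alpha^2\|\xi^k\|\,\|v^k\|)=O(\alpha t_k\|v^k\|)=o(\alpha\|\Phi(u^k)\|).$$

Thus $\alpha$ satisfies (5) for large $k$, a contradiction. This proves (a), and (24) now gives $t_{k+1}=o(t_k)$.

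Finally, for large $k$ the second block of (2) reads $g'(y^k)y^{k+1}=g'(y^k)y^k-g(y^k)$. The left-hand side is $o(t_k^2)$, and the right-hand side is $B[y^k,y^k]/2+O(t_k^3)$. This proves (ii). The two alternatives are evidently incompatible. □

By Proposition 2, for almost all data Theorem 2 covers every limit multiplier outside a set of dimension at most $m-2$. For $m=2$ this exceptional set is finite. Alternative (ii) is impossible if $h'(\bar x)=0$ and $h''(\bar x)[p,p]\ne0$ for all $p\neq0$. In general, we do not know whether (ii), or convergence with $\inf_k\alpha_k=0$, can occur from a set of starting points of positive measure.

## 5 Consequences for extrapolation

The reason for studying unit steps in [4] is that they allow acceleration through an auxiliary sequence, most simply $\hat u^{k+1}=u^k+2v^k$. The term $k2^{-k}a$ in (20) requires a different formula. We use the classical device of repeating factors in Richardson extrapolation [16].

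**Theorem 3** *Consider a run as in Theorem 1, or as in alternative (i) of Theorem 2, with limit $u^*=(0,\mu^*)$.*

*(a) The vector $a$ in (20) is orthogonal to $B[\hat w,\hat w]$. It vanishes if and only if $g'''(0)[\hat w,\hat w,\hat w]\in B[\hat w](\ker H(\mu^*))$.*

*(b) We have*

$$u^k+2v^k-u^*=(0,\,2^{-k}a)+O(k^24^{-k}),\qquad u^{k-1}+4v^k-u^*=O(k^24^{-k}).$$

*(c) Suppose that $f$ and $h$ are $C^\infty$. For $J\ge1$, define coefficients $c_i$ by*

$$\sum_ic_is^i=\prod_{j=1}^J\Big(\frac{s-2^{-j}}{1-2^{-j}}\Big)^{j+1}.$$

*Then $\sum_ic_iu^{k+i}-u^*=O(k^{J+1}2^{-(J+1)k})$.*

*Proof* (a) Equation (7) reads

$$H(\mu^*)p+B[\hat w]^\top a=0,\qquad B[\hat w]p=-g'''(0)[\hat w,\hat w,\hat w]/6.$$

Taking the inner product of the first equation with $\hat w$ gives the orthogonality. Since the solution is unique, $a=0$ exactly when the second equation has a solution $p\in\ker H(\mu^*)$.

(b) For large $k$ we have $v^k=u^{k+1}-u^k$. Both estimates follow by substituting (20).

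(c) A tail of the run is covered by Lemma 3 and Proposition 3, and we use their notation. Put $Z_k=(t_k,\,w^k-w^*,\,\mu^k-\mu^*)$, so that $Z_k=O(k2^{-k})$.

The matrix and the right-hand side of (12) extend smoothly to $t=0$. There the system has matrix $K(w,\mu)$ and right-hand side $(-H(\mu)w/2,\,0)$. For large $k$, therefore, $Z_{k+1}=\Psi(Z_k)$, where $\Psi$ is smooth near $0$ and $\Psi(0)=0$. The mapping $\Psi$ represents the step $(t,w,\mu)\mapsto(t/2,\,w+2\delta,\,\mu+\eta)$.

The matrix $M=\Psi'(0)$ is block triangular, with diagonal blocks $1/2$ and $I-SR$. Here

$$R(w',\mu')=H(\mu^*)w'+B[w^*]^\top\mu',\qquad Sc=(\delta,\eta/2),$$

where $(\delta,\eta)$ solves the system with matrix $K(w^*,\mu^*)$ and right-hand side $(c,0)$. We have $RS=I-P/2$, whose eigenvalues lie in $\{1/2,1\}$. Since $SR$ and $RS$ have the same nonzero eigenvalues, the spectrum of $M$ lies in $\{0,1/2,1\}$.

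We claim that, for every $J\ge0$,

$$Z_k=\sum_{j=1}^J2^{-jk}\pi_j(k)+O(k^{J+1}2^{-(J+1)k}),\tag{25}$$

where the $\pi_j$ are vector polynomials of degree at most $j$. The case $J=0$ is known. If (25) holds for some $J$, Taylor expansion of $\Psi$ gives

$$Z_{k+1}-MZ_k=\sum_{j=2}^{J+1}2^{-jk}\chi_j(k)+r_k,$$

with polynomials $\chi_j$ of degree at most $j$ and $r_k=O(k^{J+2}2^{-(J+2)k})$. We solve this linear recurrence term by term.

- For $j\ge2$, the matrix $2^{-j}I-M$ is invertible. The term $2^{-jk}\chi_j(k)$ thus has a particular solution equal to $2^{-jk}$ times a polynomial of degree at most $j$.
- The remainder $r_k$ has a particular solution of the same order. On the generalized kernel of $M$, take the finite sum $\sum_{i\ge0}M^ir_{k-1-i}$. On the complementary invariant subspace, take $-\sum_{i\ge0}M^{-i-1}r_{k+i}$. This series has the required order because $\|M^{-i}\|=O(3^i)$ on that subspace.
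- What remains of $Z_k$ solves the homogeneous recurrence and is $O(k2^{-k})$. For large $k$, it therefore equals $2^{-k}$ times a polynomial of degree at most one.

This proves (25) for $J+1$.

It follows that $u^k-u^*=(t_kw^k,\,\mu^k-\mu^*)$ also has an expansion of the form (25). The coefficients $c_i$ sum to one, and they annihilate each sequence $2^{-jk}\pi(k)$ with $1\le j\le J$ and $\deg\pi\le j$. This proves (c). □

For a regular multiplier $\mu^*$, assertion (a) says that $a$ is tangent to the critical hypersurface. It vanishes only if $g'''(0)[\hat w,\hat w,\hat w]$ is parallel to $g''(0)[\hat w,\hat w]$. This is automatic for $m=1$ and for quadratic constraints, which explains why the term $k2^{-k}a$ does not arise in the settings of [4] and [13].

For $m\ge2$, parallelism at a given regular multiplier imposes $m-1$ linear conditions on the third derivatives. If it fails at $(\bar w,\bar\mu)$, then by continuity $a\ne0$ for every run in Theorem 1, provided $\varepsilon$ is small. These runs approach their limits tangentially to the set of critical solutions. Doubling the step reduces their primal error to $O(4^{-k})$, but the primal-dual convergence ratio remains $1/2$.

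Example 1 shows this exactly. By (6),

$$2\lambda_2^{k+1}-\lambda_2^k=-s^*+2^{-k}\tau,\qquad \lambda_2^{k-1}+4(\lambda_2^{k+1}-\lambda_2^k)=-s^*.$$

Doubling the step leaves an error that only halves at each iteration, while the corrected formula returns the limit of this component.
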